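\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\newcommand\Hs{\mathcal H}
\newcommand\M{\mathcal M}
\newcommand\Res{\mathcal R}
\newcommand\Nul{\mathcal N}
\newcommand\KK{\mathcal K}
\newcommand\Rev{\mathcal J}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}{Assumption}
\newtheorem{alg}{Algorithm}

\title{Gradient methods beyond scalar scaling: dimension-free linear rates\\ for any Kurdyka--{\L}ojasiewicz exponent under graded growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize a sufficiently smooth convex function on a separable Hilbert space under graded growth: around its minimizer, the function is comparable to a sum of even powers of the norms of unknown orthogonal components. In $\R^n$ this holds for every $C^\infty$ convex function with bounded level sets that satisfies the Kurdyka--{\L}ojasiewicz (KL) inequality, whatever the exponent. We lift such a problem to one with KL exponent $1/2$. This gives an R-linearly convergent method that uses only gradients and stores a bounded number of vectors. Its rate depends on the growth and smoothness constants, assumed known, and not on the dimension. In general there is an initial phase whose length depends on the function. The total complexity is $O(\log(1/\varepsilon))$, with a dimension-free constant, if a bounded set of suitable directions is supplied. A second method attains this bound without such input when there is only one nonquadratic growth order, as under fourth-order growth in $\R^n$. Scaling the gradient by scalars cannot achieve this: on a convex quartic in Hilbert space, every step-size sequence needs $\Omega(\log^2(1/\varepsilon)/\log\log(1/\varepsilon))$ iterations.
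\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:p}
\min_{x\in\Hs} f(x)
\end{equation}
on a real separable Hilbert space $\Hs$, which may be $\R^n$. Fix an even integer $p\ge4$, put $\M:=\{2,4,\dots,p\}$, and let $\ell$ be the least common multiple of the elements of $\M$.

\begin{ass}\label{ass:1}
There are constants $0<\mu\le1\le L$ with the following properties.
\begin{enumerate}[label=(A\arabic*)]
\item The function $f$ is convex and differentiable and has a minimizer $x^*$, with value $f^*$. It is $C^{4\ell+2}$ on a neighborhood of $\overline B(x^*;1)$, and $\|D^jf\|\le L$ on this ball for $1\le j\le4\ell+2$.
\item (\emph{Graded growth}) There is an orthogonal decomposition $\Hs=\bigoplus_{m\in\M}E_m$, possibly with trivial summands, whose projectors $\Pi_m$ satisfy
\[
\mu\sum_{m\in\M}\|\Pi_mh\|^m\le f(x^*+h)-f^*\le L\sum_{m\in\M}\|\Pi_mh\|^m,\qquad \|h\|\le1 .
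\]
\item The initial point satisfies $\|x^0-x^*\|\le1/2$.
\end{enumerate}
\end{ass}

The algorithms know $p,\mu,L$, but not the subspaces $E_m$. The assumption implies the KL inequality $(f-f^*)^\vartheta\le C\|\nabla f\|$ near $x^*$ with $\vartheta=1-1/p$. Conversely, every $C^\infty$ convex KL function on $\R^n$ with bounded level sets satisfies (A1)--(A2) for some $p,\mu,L$; see Proposition~\ref{pro:finite}. For such functions (A3) is only a choice of the unit of length. The ratio $L/\mu$ plays the role of a condition number.

The \emph{scaled gradient algorithm} $x^{k+1}=x^k-\alpha_k\|\nabla f(x^k)\|^{(1-\nu)/\nu}\nabla f(x^k)$ was analyzed by Ghaderi, Rahimi, Moreau and Ahookhosh \cite{GRMA} for locally $\nu$-H\"older gradients. They obtain a dimension-free linear rate when $\vartheta=\nu/(1+\nu)$, and they assert a linear rate for every KL exponent when the gradient is locally Lipschitz. Their argument sets $\nu=\vartheta/(1-\vartheta)$, which lies in $(0,1]$ only if $\vartheta\le1/2$. Indeed, for $\nu\le1$ the method is sublinear on $x^4$. Larger values of $\nu$ give linear rates for functions that are suitably matched to the scaling \cite{WMW,MPTD}, but a single $\nu$ cannot match both terms of $x_1^2+x_2^4$. The question behind the assertion therefore remains: \emph{can a gradient method converge linearly, at a dimension-free rate, for every KL exponent?}

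Some structure beyond the KL inequality is necessary. With a Lipschitz gradient and growth of order $p>2$, the optimal dimension-free rates are polynomial \cite{NN,RA}. This is so even for the sum of a convex quadratic and $\|x\|^p$ \cite{TD}.

The closest earlier result concerns \emph{adaptive step-sizes}. Davis, Drusvyatskiy and Jiang \cite{DDJ} alternate short gradient steps with long Polyak steps and obtain the local complexity $O(\log^2(1/\varepsilon))$ under fourth-order growth. Their theorem also covers nonconvex functions and certain nonisolated minimizers, which we do not treat. A short proof in the convex case appears in \cite{DD}. Related powers of logarithms occur for strongly convex functions with several scales \cite{KMSSVY}. Linear rates are known for BFGS and Adam on special degenerate families \cite{JRHM,BZZXZ}. Cutting-plane methods converge linearly, but at a rate that deteriorates with $n$.

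Our tools have roots in the theory of \emph{singular equations}. Deflation restores regularity by adding equations that involve higher derivatives \cite{LVZ}. Power series endgames recover a singular root from a regular homotopy path \cite{MSW}, and the coefficients of that path lead to block Toeplitz systems \cite{BV}. These techniques use matrix factorizations, and their size depends on $n$ or on the multiplicity of the root. We use convexity to obtain constructions that need only gradients, and whose number of vectors and conditioning do not depend on the dimension.

\subsection{Contribution}
We prove three results under Assumption~\ref{ass:1}.
\begin{itemize}
\item[\textbf{(i)}] \textbf{A linear rate for any KL exponent.}
We construct a function of boundedly many vectors that has KL exponent $1/2$ and whose relevant minimizers contain $x^*$ as a component. Gradient descent on it is the lifted gradient algorithm (LGA). It needs a \emph{complete frame}, a finite set of directions. We show that a complete frame of dimension-free size always exists. Given one, LGA finds $x^*$ to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ gradients of $f$ (Theorem~\ref{thm:LGA}). Without one, it converges R-linearly at a rate depending only on $p,\mu,L$, after an initial phase that depends on $f$ (Theorem~\ref{thm:free}).
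\item[\textbf{(ii)}] \textbf{Optimal complexity for two growth orders.}
If only the orders $2$ and $p$ occur, the directions can be learned during the run. The complexity is then at most $C(p,\mu,L)\log(1/\varepsilon)$, with no additional input (Theorem~\ref{thm:two}).
\item[\textbf{(iii)}] \textbf{Scalar scaling is not enough.}
For each even $p\ge4$, the class in (ii) contains a polynomial on an infinite-dimensional space on which every sequence of scaled gradient steps needs $\Omega(\log^2(1/\varepsilon)/\log\log(1/\varepsilon))$ iterations (Theorem~\ref{thm:lower}). Hence the order $\log^2(1/\varepsilon)$ of \cite{DDJ,DD} is nearly optimal among dimension-free guarantees for step-size rules.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:pre} fixes notation and recalls standard facts. Section~\ref{sec:graded} develops the structure of convex functions with graded growth. Section~\ref{sec:LGA} introduces and analyzes LGA. Section~\ref{sec:two} proves the upper and lower bounds for two growth orders, and Section~\ref{sec:con} concludes.

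\section{Preliminaries and notation}\label{sec:pre}

\subsection{Notation}
We write $D^jf(x)[h_1,\dots,h_j]$ for the $j$th derivative, and $h^j$ for an argument repeated $j$ times. The symbols $E_{\le m}$, $\Pi_{>m}$ and the like denote sums over the indicated orders. Unless stated otherwise, $c$ and $C$ are positive constants that may change from line to line. They depend only on $p,\mu,L$ and, when a frame is fixed, on its parameters $K,\eta$. The same convention applies to $O(\cdot)$ and to the words ``bounded'' and ``constant''.

We count evaluations of $\nabla f$ in exact arithmetic, and $\varepsilon\in(0,1/2)$ is the target distance to $x^*$. With $c_0:=\mu|\M|^{-p/2}$, (A2) and convexity give
\begin{equation}\label{eq:growth}
\begin{aligned}
\ip{\nabla f(x)}{x-x^*}\ge f(x)-f^*&\ge c_0\|x-x^*\|^p &&\text{if }\|x-x^*\|\le1,\\
\|\nabla f(x)\|&\ge c_0\min\{1,\|x-x^*\|\}^{p-1}&&\text{for all }x.
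\end{aligned}
\end{equation}

\begin{fact}[\textbf{Gradient descent}; see {\cite[Chapter~10]{Beck}}]\label{fac:GD}
Let $\varphi$ be convex with $L'$-Lipschitz gradient on $\overline B(z^*;2r)$, where $\nabla\varphi(z^*)=0$. Run gradient descent with step-size $1/L'$ from $z^0\in\overline B(z^*;r)$. Then $\|z^k-z^*\|$ is nonincreasing and $\varphi(z^k)-\varphi(z^*)\le L'r^2/(2k)$.
\end{fact}

By \eqref{eq:growth}, boundedly many gradient steps therefore bring $x^0$ within any prescribed constant distance of $x^*$.

\begin{fact}[\textbf{KL inequality and growth} {\cite[Theorem~5]{BNPS}}]\label{fac:KL}
If a differentiable convex function satisfies the KL inequality with exponent $\vartheta$ near a minimizer, then near that point $f-f^*$ is at least a positive multiple of $\operatorname{dist}(\cdot\,;\operatorname{argmin}f)^{1/(1-\vartheta)}$.
\end{fact}

The next fact follows from Taylor's formula.

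\begin{fact}[\textbf{Finite differences}]\label{fac:FD}
Let $N$ be a constant, and let $\varphi$ be a vector-valued function on $[0,Nh]$ with bounded $N$th derivative, where $h\le1$. Interpolate its values at $h,2h,\dots,Nh$, known up to $O(h^N)$, by a polynomial of degree less than $N$. The coefficients of this polynomial are within $O(h)$ of the Taylor coefficients of $\varphi$ at $0$.

Likewise, for $j<p$ and $\|x-x^*\|\le1/2$, the vector $D^{j+1}f(x)[h_1,\dots,h_j,\cdot\,]$ can be computed to any prescribed accuracy from $2^j$ gradients.
\end{fact}

\section{Convex functions with graded growth}\label{sec:graded}

\subsection{The principal part}
Define the dilations $\Lambda_\zeta:=\sum_{m\in\M}\zeta^{\ell/m}\Pi_m$ for $\zeta\in\R$. In finite dimension, the next two statements are essentially the normal form of Schulz \cite{Schulz} for convex functions of finite type.

\begin{lem}[\textbf{Principal part}]\label{lem:P}
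Let (A1) and the upper bound in (A2) hold, and let $R\ge1$. The function
\[
g(\zeta,h):=\zeta^{-\ell}\big(f(x^*+\Lambda_\zeta h)-f^*\big)
\]
extends to a $C^{3\ell+2}$ function on $\{|\zeta|\le1/R,\ \|h\|\le R\}$, with derivatives bounded in terms of $p,L,R$. Moreover, $P:=g(0,\cdot)$ is a nonnegative convex polynomial of degree at most $p$, and $P(\Lambda_\zeta h)=\zeta^\ell P(h)$. Each bound in (A2) that holds for $f$ holds for $P$ on all of $\Hs$.
\end{lem}
\begin{proof}
The function $\psi(\zeta,h):=f(x^*+\Lambda_\zeta h)-f^*$ is $O(\zeta^\ell)$, so its $\zeta$-derivatives of order less than $\ell$ vanish at $\zeta=0$. Hence
\[
g(\zeta,h)=\frac1{(\ell-1)!}\int_0^1(1-s)^{\ell-1}(\partial_\zeta^\ell\psi)(s\zeta,h)\,ds .
\]
This gives the extension and shows that $P=\partial^\ell_\zeta\psi(0,\cdot)/\ell!$ is a polynomial. Its degree is at most $p$, since each factor $\Pi_mh$ carries the power $\zeta^{\ell/m}$. The other properties pass to the limit $\zeta\to0$.
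\end{proof}

Assign the \emph{weight} $1/m$ to vectors of $E_m$. Every term of $P$ has total weight one. Thus, for $h_i\in E_{m_i}$,
\begin{equation}\label{eq:W}
D^jP(q)[h_1,\dots,h_j]\quad\text{vanishes if }\sum_i\frac1{m_i}>1,\quad\text{and is independent of $q$ if }\sum_i\frac1{m_i}=1 .
\end{equation}
Let $Q_m$ be the restriction of $P$ to $E_m$, that is, $Q_m(y)=D^mf(x^*)[y^m]/m!$. Under (A2), it is a convex form with $\mu\|y\|^m\le Q_m(y)\le L\|y\|^m$.

\begin{prop}[\textbf{KL functions on $\R^n$ have graded growth}]\label{pro:finite}
Let $f\in C^\infty(\R^n)$ be convex with bounded level sets, and let it satisfy the KL inequality with exponent $\vartheta\in(0,1)$ at its minimizers. For every even $p\ge\max\{4,1/(1-\vartheta)\}$, conditions (A1)--(A2) hold with some $\mu,L$.
\end{prop}
\begin{proof}
By Fact~\ref{fac:KL}, $f$ has growth of order $p$ near each minimizer. Let $w$ be a minimizer, and let $z$ be a minimizer farthest from $w$. The function $t\mapsto f(z+t(z-w))-f^*$ vanishes on $[-1,0]$, so it is $o(t^p)$. For $t>0$, the point $z+t(z-w)$ is at distance $t\|z-w\|$ from the set of minimizers. Hence $z=w$, and the minimizer $x^*$ is unique.

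On each line through $x^*$, the function $f-f^*$ vanishes to an even order at most $p$. By convexity, the directions of order at least $m$, together with $0$, form a subspace $V_m$. Put $E_m:=V_m\cap V_{m+2}^\perp$. Expanding $h$ in an adapted orthonormal basis and using convexity gives the upper bound in (A2) near $h=0$. Compactness extends it to the unit ball.

Lemma~\ref{lem:P} now applies, and $P$ is positive on every $E_m\setminus\{0\}$. The zero set of $P$ is convex and contains every line on which it contains a segment, so it is a subspace. Being invariant under all $\Lambda_\zeta$, it is a sum of subspaces of the $E_m$, and hence trivial. Therefore, for small $\zeta$, the functions $g(\zeta,\cdot)$ have a common positive lower bound on the compact set $\{\sum_m\|\Pi_mh\|^m=1\}$. This is the lower bound in (A2) near $h=0$, and compactness again extends it.
\end{proof}

Convexity removes some mixed derivatives that \eqref{eq:W} alone would allow.

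\begin{lem}[\textbf{Decoupling}]\label{lem:dec}
Let (A1)--(A2) hold. For $m\in\M$, $q\in\Hs$, $y\in E_{\le m}$ and $d\in E_{\ge m}$, the coefficient of $\tau^{m-2}$ in $\ip{\nabla^2P(q+\tau y)d}{\Pi_md}$ equals $\ip{\nabla^2Q_m(\Pi_my)\Pi_md}{\Pi_md}$.
\end{lem}
\begin{proof}
The coefficient is $D^mP(q)[y^{m-2},\Pi_md,d]/(m-2)!$. If $d\in E_m$, the claim follows from \eqref{eq:W}. It therefore suffices to prove
\begin{equation}\label{eq:dec}
D^mP(q)[y_1,\dots,y_{m-1},z]=0,\qquad y_i\in E_{\le m},\quad z\in E_{>m}.
\end{equation}
Let $y\in E_{\le m}$ and $w\in E_{<m}$; for $m=2$ this forces $w=0$. By \eqref{eq:W}, the polynomials
\[
a(\tau):=D^2P(q+\tau y)[z,z],\qquad b(\tau):=D^2P(q+\tau y)[w,w]
\]
have degrees at most $m-1$ and $m-3$. They are nonnegative and $m$ is even, so their degrees are at most $m-2$ and $m-4$. By the Cauchy--Schwarz inequality, $D^2P(q+\tau y)[w,z]$ has degree at most $m-3$. Hence $D^mP(q)[y^{m-2},w,z]=0$. Polarization in $y$ gives \eqref{eq:dec} whenever some $y_i$ lies in $E_{<m}$.

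By polarization again, it remains to treat $y_1=\dots=y_{m-1}=y\in E_m$. Every term of $\psi(q):=D^{m-1}P(q)[y^{m-1}]$ has weight $1/m$. Thus $\psi(q)=\psi(\Pi_mq)+\psi(\Pi_{>m}q)$, and the second summand has no constant or linear term. On the other hand, $\deg a\le m-2$ means that $D^2\psi(q)[z,z]=0$, so that summand is affine. It therefore vanishes, and $D\psi(q)[z]=0$.
\end{proof}

\subsection{Complete frames}
The Hessian of $Q_m$ can be singular at nonzero points. We show that its sum over boundedly many points is uniformly positive definite, in any dimension.

\begin{lem}[\textbf{Few directions suffice}]\label{lem:greedy}
Let (A1)--(A2) hold. There is a constant $N_0$ with the following property. Let $4\le m\in\M$, and let $u_1,\dots,u_N\in E_m$ have norms in $[1/2,1]$. With independent uniform signs $\sigma_i$, put
\[
y_k:=\sum_{i\le k}\sigma_iu_i,\qquad J_k:=\E\,\nabla^2Q_m(y_k).
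\]
If $\ip{J_ku_{k+1}}{u_{k+1}}\le1$ for all $0\le k<N$, then $N\le N_0$.
\end{lem}
\begin{proof}
Expanding and pairing the signs gives $\E\|y_k\|^{2j}\le(2j-1)!!\,k^j$. Averaging over $\sigma_{k+1}$ removes the odd terms from the Taylor expansion of $Q_m(y_k+\sigma_{k+1}u_{k+1})$. Hence
\[
\E Q_m(y_{k+1})-\E Q_m(y_k)\le\tfrac12+C\,\E(1+\|y_k\|)^{m-4}\le CN^{m/2-2}.
\]
Summing gives $\E Q_m(y_N)\le CN^{m/2-1}$. By Jensen's inequality, $\E Q_m(y_N)\ge\mu(N/4)^{m/2}$. Thus $N$ is bounded.
\end{proof}

\begin{defin}[\textbf{Complete frame}]
A \emph{frame} of size $K$ is a tuple $(v_1,\dots,v_K)$ in the closed unit ball of $\Hs$. It is \emph{$\eta$-complete}, where $\eta>0$, if $\sum_{i}\nabla^2Q_m(\Pi_mv_i)\succeq\eta I$ on $E_m$ for every $m\in\M$.
\end{defin}

The $v_i$ need not lie in or near the subspaces $E_m$. For example, if $\nabla^2Q_m(y)\succeq\mu\|y\|^{m-2}I$ for all $m$ and $y$, then a single vector with a nonzero component in each nontrivial $E_m$ is complete for some $\eta$.

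\begin{thm}[\textbf{Existence of small complete frames}]\label{thm:frame}
Let (A1)--(A2) hold. There are $K_0$ and $\eta_0>0$, depending only on $p,\mu,L$, such that the $\eta_0$-complete frames of size $K_0$ form a set with nonempty interior.
\end{thm}
\begin{proof}
For each nontrivial $E_m$ with $m\ge4$, take a sequence $u_1,\dots,u_k$ of unit vectors as in Lemma~\ref{lem:greedy} that cannot be extended. Then $1\le k\le N_0$ and $J_k\succeq I$. The sum of $\nabla^2Q_m(y_k/k)$ over the $2^k$ choices of signs is therefore at least $N_0^{2-p}I$. Also $\nabla^2Q_2\succeq2\mu I$.

Collect the vectors $y_k/k$ for all $m$ and all signs, and pad with zeros to size $K_0:=p2^{N_0}$. This frame is $2\eta_0$-complete with $2\eta_0:=\min\{\mu,N_0^{2-p}\}$. All nearby frames are $\eta_0$-complete.
\end{proof}

\section{LGA (lifted gradient algorithm)}\label{sec:LGA}
Let Assumption~\ref{ass:1} hold, and fix an $\eta$-complete frame of size $K$. We embed \eqref{eq:p} in a family of convex problems whose solutions form a smooth path. The unknowns of the lifted problem will be the Taylor coefficients of this path.

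\subsection{A convex homotopy}
Let $\mathcal A:=\{1,\dots,K\}\times\M$ and $\Gamma:=\{0,1,\dots,p\}^{\mathcal A}$. For $a=(i,m)\in\mathcal A$, write $v_a:=v_i$ and $m_a:=m$. For $z=(x,(u_a)_{a\in\mathcal A})\in\Hs\times\Hs^{\mathcal A}$ and a constant $\lambda\ge1$, define
\begin{equation}\label{eq:F}
F_\zeta(z):=\sum_{\sigma\in\Gamma}f\Big(x+\sum_{a}\sigma_au_a\Big)+\frac\lambda2\sum_{a}\zeta^{\ell-2\ell/m_a}\big\|u_a-\zeta^{\ell/m_a}v_a\big\|^2 .
\end{equation}
The exponents $\ell-2\ell/m_a$ are even and nonnegative, so $F_\zeta$ is convex for every $\zeta\in\R$. Its definition does not involve the $E_m$, and its gradient costs $|\Gamma|$ gradients of $f$.

\begin{thm}[\textbf{Regular path}]\label{thm:path}
For a sufficiently large constant $\lambda$, there are a constant $\zeta_0>0$, a path $z(\zeta)$ and operators $W(\zeta)$, defined for $|\zeta|\le\zeta_0$, such that
\[
z(0)=(x^*,0),\qquad \nabla F_\zeta(z(\zeta))=0,\qquad H(\zeta)W(\zeta)=W(\zeta)H(\zeta)=\zeta^\ell I,
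\]
where $H(\zeta):=\nabla^2F_\zeta(z(\zeta))$. The maps $z,H,W$ are $C^{3\ell}$. The maps $H,W$ and the derivatives of all three up to order $3\ell$ are bounded.
\end{thm}
\begin{proof}
\emph{Step 1: rescaling.} Introduce new variables $\omega=(h,(w_a))$ by
\[
x=x^*+\Lambda_\zeta h,\qquad u_a=\Lambda_\zeta\Pi_{<m_a}w_a+\zeta^{\ell/m_a}\Pi_{\ge m_a}(v_a+w_a).
\]
This has the form $z=z^\circ(\zeta)+S_\zeta\omega$. Here $z^\circ$ and $S_\zeta$ are polynomial in $\zeta$, the operator $S_\zeta$ is self-adjoint and invertible for $\zeta\ne0$, $S_0=0$, and $z^\circ(0)=(x^*,0)$. We have $u_a=\Lambda_\zeta\tilde u_a$ with
\[
\tilde u_a:=\Pi_{<m_a}w_a+\sum_{k\ge m_a}\zeta^{\ell/m_a-\ell/k}\,\Pi_k(v_a+w_a).
\]
Consequently, $G(\zeta,\omega):=\zeta^{-\ell}(F_\zeta(z)-|\Gamma|f^*)$ equals
\[
\sum_{\sigma}g\Big(\zeta,h+\sum_a\sigma_a\tilde u_a\Big)+\frac\lambda2\sum_a\Big(\|\Pi_{\ge m_a}w_a\|^2+\sum_{k<m_a}\big\|\Pi_k(\zeta^{\ell/k-\ell/m_a}w_a-v_a)\big\|^2\Big).
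\]
All the exponents are nonnegative integers. By Lemma~\ref{lem:P}, $G$ is $C^{3\ell+2}$ across $\zeta=0$, with bounded derivatives for bounded $\omega$ and small $\zeta$. Up to an additive constant,
\begin{equation}\label{eq:G0}
G(0,\omega)=\sum_\sigma P\Big(h+\sum_a\sigma_a\tilde u_a\Big)+\frac\lambda2\sum_a\|\Pi_{\ge m_a}w_a\|^2,\qquad \tilde u_a=\Pi_{m_a}v_a+\Pi_{\le m_a}w_a .
\end{equation}

\emph{Step 2: the minimizer at $\zeta=0$.} The function \eqref{eq:G0} is convex and continuous. It is also coercive: the term $\sigma=0$ controls $h$, the unit vectors $\sigma$ then control $\Pi_{\le m_a}w_a$, and the penalty controls the rest. So it has a minimizer $\omega_0$.

The value of \eqref{eq:G0} at $\omega=0$ is bounded independently of $\lambda$. Hence $\|\omega_0\|\le C$ and, at $\omega_0$, $\|\Pi_{m_a}w_a\|\le C/\sqrt\lambda$, with $C$ independent of $\lambda$. By completeness, we can fix $\lambda$ so large that, at $\omega_0$,
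\begin{equation}\label{eq:compl}
\sum_{a:\,m_a=m}\nabla^2Q_m(\Pi_m\tilde u_a)\succeq\tfrac\eta2I\quad\text{on }E_m,\qquad m\in\M .
\end{equation}

\emph{Step 3: the Hessian at $\omega_0$ is at least $cI$.} For a direction $\dot\omega=(\dot h,(\dot w_a))$, put
\[
B_\sigma:=\nabla^2P\Big(h+\sum_a\sigma_a\tilde u_a\Big),\qquad d_\sigma:=\dot h+\sum_a\sigma_a\Pi_{\le m_a}\dot w_a .
\]
The second derivative of \eqref{eq:G0} in this direction is
\[
\delta^2:=\sum_\sigma\ip{B_\sigma d_\sigma}{d_\sigma}+\lambda\sum_a\|\Pi_{\ge m_a}\dot w_a\|^2 .
\]
Since $B_\sigma$ is bounded and positive semidefinite, $\|B_\sigma d_\sigma\|\le C\delta$. We prove by induction on $m\in\M$ that $\|\Pi_md_\sigma\|\le C\delta$ for all $\sigma\in\Gamma$.

Assume this for all orders below $m$. Fix $\sigma$ and an index $a$ with $m_a=m$. For $\tau\in\{0,\dots,p\}$, let $\sigma(\tau)$ be $\sigma$ with its $a$th entry replaced by $\tau$. Then
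\[
d_{\sigma(\tau)}-\Pi_{\ge m}d_\sigma=\Pi_{<m}d_{\sigma(\tau)}+(\tau-\sigma_a)\Pi_m\dot w_a=O(\delta),
\]
and therefore
\[
\big|\ip{B_{\sigma(\tau)}\Pi_{\ge m}d_\sigma}{\Pi_md_\sigma}\big|\le C\delta\|\Pi_md_\sigma\|,\qquad\tau=0,\dots,p .
\]
The inner product is a polynomial in $\tau$ of degree at most $p-2$, so its coefficients obey a bound of the same form. Since $\tilde u_a\in E_{\le m}$, Lemma~\ref{lem:dec} identifies the coefficient of $\tau^{m-2}$ and yields
\[
\ip{\nabla^2Q_m(\Pi_m\tilde u_a)\Pi_md_\sigma}{\Pi_md_\sigma}\le C\delta\|\Pi_md_\sigma\| .
\]
Summing over $a$ and using \eqref{eq:compl} completes the induction.

Taking $\sigma=0$ and then the unit vectors shows that $\dot h$ and $\Pi_{\le m_a}\dot w_a$ are $O(\delta)$. The penalty controls the other components. Thus $\|\dot\omega\|\le C\delta$.

\emph{Step 4: continuation.} By Steps 1 and 3, the implicit function theorem applies on an interval $|\zeta|\le\zeta_0$ of constant length. It gives a solution $\omega(\zeta)$ of $\nabla_\omega G(\zeta,\omega)=0$ with $\omega(0)=\omega_0$, along which $\tilde H(\zeta):=\nabla^2_\omega G(\zeta,\omega(\zeta))\succeq cI$. Both $\omega$ and $\tilde H$ are $C^{3\ell}$ with bounded derivatives. Set
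\[
z(\zeta):=z^\circ(\zeta)+S_\zeta\omega(\zeta),\qquad W(\zeta):=S_\zeta\tilde H(\zeta)^{-1}S_\zeta .
\]
For $\zeta\ne0$, the chain rule gives $\nabla F_\zeta(z(\zeta))=0$ and $S_\zeta H(\zeta)S_\zeta=\zeta^\ell\tilde H(\zeta)$. Hence $W(\zeta)=\zeta^\ell H(\zeta)^{-1}$. The asserted identities extend to $\zeta=0$ by continuity.
\end{proof}

\subsection{The lifted function}
Identify a tuple $Z=(Z_0,\dots,Z_{2\ell-1})$ in $\Hs\times\Hs^{\mathcal A}$ with the polynomial $Z(\zeta)=\sum_j\zeta^jZ_j$, and use the norm $\|Z\|^2=\sum_j\|Z_j\|^2$. For a smooth function $\varphi$ of $\zeta$, let $[\varphi]$ be its Taylor polynomial at $0$ of degree $2\ell-1$. Define
\[
\Res(Z):=\big[\nabla F_\zeta(Z(\zeta))\big],\qquad \Phi(Z):=\tfrac12\|\Res(Z)\|^2,\qquad Z^*:=[z(\zeta)] .
\]
On a ball of constant radius about $Z^*$, the map $\Res$ has bounded first and second derivatives. We have $\Res(Z^*)=0$, and $T:=\Res'(Z^*)$ is given by $T\Delta=[H(\zeta)\Delta(\zeta)]$. Let $\Nul:=\ker T$, and let $d(Z)$ be the component of $Z-Z^*$ orthogonal to $\Nul$.

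We truncate at twice the order of degeneracy, as in Hensel's lemma and Tougeron's implicit function theorem \cite{Tou}.

\begin{thm}[\textbf{The lift has KL exponent $1/2$}]\label{thm:lift}
There is a constant $\rho>0$ such that the following hold whenever $\|Z-Z^*\|\le\rho$, with $d=d(Z)$:
\begin{enumerate}[label=(\alph*)]
\item $\|Td\|\ge c\|d\|$ and $\|Z_0-(x^*,0)\|\le\|d\|$;
\item $\|\nabla\Phi(Z)-T^*Td\|\le C\|Z-Z^*\|\,\|d\|$;
\item $c\|d\|\le\Phi(Z)^{1/2}\le C\|\nabla\Phi(Z)\|$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Congruences below refer to Taylor expansions at $\zeta=0$. Let $\xi=T\Delta$. Multiplying $\xi\equiv H\Delta\pmod{\zeta^{2\ell}}$ by $W$ gives
\begin{equation}\label{eq:cong}
W\xi\equiv\zeta^\ell\Delta\pmod{\zeta^{2\ell}} .
\end{equation}
In particular, $W\xi$ vanishes to order $\ell$. Hence $W\xi\equiv\zeta^\ell\Delta'\pmod{\zeta^{3\ell}}$ for a polynomial $\Delta'$ of degree less than $2\ell$ with $\|\Delta'\|\le C\|\xi\|$. Multiplying by $H$ and dividing by $\zeta^\ell$ gives $T\Delta'=\xi$. Thus $\operatorname{dist}(\Delta;\Nul)\le C\|T\Delta\|$, which is the first claim.

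With $\xi=0$, \eqref{eq:cong} shows that every element of $\Nul$ is divisible by $\zeta^\ell$. In particular its constant term vanishes, which gives the second claim.

(b) Let $\Delta\in\Nul$. Since $\Delta(\zeta)=O(\zeta^\ell)$ and $Z^*(\zeta)=z(\zeta)+O(\zeta^{2\ell})$,
\[
\nabla F_\zeta\big(Z^*(\zeta)+\Delta(\zeta)\big)=H(\zeta)\Delta(\zeta)+O(\zeta^{2\ell})=O(\zeta^{2\ell}).
\]
So $\Res$ vanishes on $Z^*+\Nul$, and in particular at $Z-d$. On the segment from $Z-d$ to $Z$ we have $\Res'=T+O(\|Z-Z^*\|)$. Hence
\begin{equation}\label{eq:lin}
\Res(Z)=Td+O(\|Z-Z^*\|\,\|d\|).
\end{equation}
The claim follows from $\nabla\Phi(Z)=\Res'(Z)^*\Res(Z)$.

(c) For small $\rho$, parts (a), (b) and \eqref{eq:lin} show that $\|\Res(Z)\|$ and $\|\nabla\Phi(Z)\|$ are both comparable to $\|d\|$.
\end{proof}

The gradient of $\Phi$ can be approximated from gradients of $f$. Let $\Res_h(Z)$ be the polynomial that interpolates $\zeta\mapsto\nabla F_\zeta(Z(\zeta))$ at $h,2h,\dots,2\ell h$. By Fact~\ref{fac:FD}, $\Res_h=\Res+O(h)$ uniformly near $Z^*$. The operator $\Res'(Z)$ is block lower triangular Toeplitz with self-adjoint blocks. Its adjoint is therefore $\Rev\Res'(Z)\Rev$, where $\Rev$ reverses the order of the coefficients. Consequently,
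\begin{equation}\label{eq:Gh}
\mathcal G_h(Z):=h^{-1/2}\Rev\Big(\Res_h\big(Z+h^{1/2}\Rev\Res_h(Z)\big)-\Res_h(Z)\Big)=\nabla\Phi(Z)+O(h^{1/2}).
\end{equation}
Computing $\mathcal G_h(Z)$ takes $4\ell|\Gamma|$ gradients of $f$, however small $h$ is.

\begin{alg}[\textbf{LGA: Lifted Gradient Algorithm}]\label{alg:LGA}
Input: $x^0$, a frame, and constants $N_1,h_0,h_1,\alpha,q$.
\begin{enumerate}[label=\arabic*.]
\item Take $N_1$ gradient steps on $f$ from $x^0$, obtaining $\bar x$.
\item For $j=1,\dots,2\ell$, take $N_1$ gradient steps on $F_{jh_0}$ from $(\bar x,0)$. Let $Z^0$ interpolate the results at the nodes $jh_0$.
\item For $k=0,1,\dots$, output the $x$-component $\hat x^k$ of the constant term of $Z^k$, and set
\[
Z^{k+1}=Z^k-\alpha\,\mathcal G_{h_1q^{2k}}(Z^k).
\]
\end{enumerate}
Steps 1 and 2 use the constant step-sizes of Fact~\ref{fac:GD}.
\end{alg}

\subsection{Linear convergence and complexity}

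\begin{thm}[\textbf{Linear convergence and complexity of LGA}]\label{thm:LGA}
Let Assumption~\ref{ass:1} hold, and let an $\eta$-complete frame of size $K$ be given. The constants of Algorithm~\ref{alg:LGA}, including $q\in(0,1)$, can be chosen in terms of $p,\mu,L,K,\eta$ alone so that
\[
\|\hat x^k-x^*\|\le q^k,\qquad k\ge0 .
\]
Thus LGA reaches accuracy $\varepsilon$ with at most $C\log(1/\varepsilon)$ gradients of $f$ and stores at most $C$ vectors, where $C$ depends only on the same five parameters.
\end{thm}
\begin{proof}
Fix a constant $\alpha\le1$ with $\alpha\|T\|^2\le1$. By Theorem~\ref{thm:lift}(a), the operator $I-\alpha T^*T$ has norm at most $1-3\gamma$ on $\Nul^\perp$, for a constant $\gamma\in(0,1/3)$. Decrease $\rho$ so that the right-hand side in Theorem~\ref{thm:lift}(b) is at most $\gamma\|d\|$, and put $q:=1-\gamma$.

Let $\rho_1>0$ be a small constant, and suppose that $\|Z^0-Z^*\|\le\rho_1$. By \eqref{eq:Gh}, we can choose $h_1$ so that the gradient error at iteration $k$ is at most $\rho_1q^k$. As long as the iterates stay in $\overline B(Z^*;\rho)$,
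\[
\|d(Z^{k+1})\|\le(1-2\gamma)\|d(Z^k)\|+\rho_1q^k .
\]
Hence $\|d(Z^k)\|$ and $\|Z^{k+1}-Z^k\|$ are at most $C\rho_1q^k$. For small $\rho_1$, the iterates therefore never leave the ball, and Theorem~\ref{thm:lift}(a) gives $\|\hat x^k-x^*\|\le q^k$.

It remains to ensure $\|Z^0-Z^*\|\le\rho_1$. By Fact~\ref{fac:FD}, it suffices to fix a small constant $h_0$ and to compute each $z(jh_0)$ within $h_0^{2\ell}$. The functions $F_\zeta$ have bounded second and third derivatives on a ball of constant radius $r$ about $(x^*,0)$. For small $h_0$ and large $N_1$, both $z(jh_0)$ and $(\bar x,0)$ lie within $r/8$ of its center. So Fact~\ref{fac:GD} applies in Step 2, and the final gap in $F_{jh_0}$ is $O(1/N_1)$.

By Theorem~\ref{thm:path}, $H(jh_0)\succeq ch_0^\ell I$. Thus $F_{jh_0}$ is strongly convex, with constant modulus, on a ball of constant radius about its minimizer. A sufficiently large constant $N_1$ gives the required accuracy.
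\end{proof}

A frame need not be supplied in order to obtain the rate.

\begin{thm}[\textbf{A dimension-free linear rate for any KL exponent}]\label{thm:free}
For each $p,\mu,L$ there are $\bar q\in(0,1)$ and $C$ with the following property. On every separable Hilbert space there is a deterministic method, using only gradients and storing at most $C$ vectors, whose output $x_N$ after $N$ gradient evaluations satisfies
\[
\limsup_{N\to\infty}\|x_N-x^*\|^{1/N}\le\bar q
\]
for every $f$ and $x^0$ that satisfy Assumption~\ref{ass:1}.
\end{thm}
\begin{proof}
Fix a dense sequence of frames of size $K_0$, independent of $f$. Run LGA on the first frame, with the constants that belong to $(K_0,\eta_0)$. At each iteration, test whether $\|\nabla f(\hat x^k)\|\le Lq^k$. If the test fails, restart from $x^0$ with the next frame.

By Theorem~\ref{thm:frame}, the sequence contains an $\eta_0$-complete frame. By Theorem~\ref{thm:LGA}, such a frame passes all tests. So there are only finitely many restarts. In the last run, \eqref{eq:growth} gives $\|\hat x^k-x^*\|^{p-1}\le Lq^k/c_0$ for large $k$, whether or not its frame is complete. Each iteration costs $4\ell|\Gamma|+1$ gradients, so we may take $\bar q=q^{1/((p-1)(4\ell|\Gamma|+1))}$.
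\end{proof}

\section{Two growth orders: adaptive deflation and the limit of scaling}\label{sec:two}
Theorem~\ref{thm:free} does not bound the time spent on rejected frames. Under the next assumption, each failure reveals a missing direction, and Lemma~\ref{lem:greedy} bounds the number of failures.

\begin{ass}\label{ass:2}
In (A2), $E_m=\{0\}$ for $2<m<p$. This is automatic when $p=4$.
\end{ass}

Write $\Pi:=\Pi_p$ and $A:=\nabla^2f(x^*)$. By (A2), $A\Pi=0$, $A\succeq2\mu\Pi_2$, and $D^{p-1}f(x^*)$ vanishes when all its arguments lie in $E_p$. For $v\in E_p$, the nonnegative function $x\mapsto\ip{\nabla^2f(x)v}{v}$ vanishes at $x^*$, so its gradient vanishes there too. By polarization,
\begin{equation}\label{eq:third}
D^3f(x^*)[v,v',\cdot\,]=0,\qquad v,v'\in E_p .
\end{equation}

\subsection{Scaled gradient steps}
The first lemma is a version of the short-step/long-step scheme of \cite{DDJ,DD}. We prove it because we need dimension-free constants.

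\begin{lem}[\textbf{Relaxation and halving}]\label{lem:relax}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold. There is a constant $s_0>0$ such that the following hold whenever $\|x-x^*\|\le s\le s_0$.
\begin{enumerate}[label=(\alph*)]
\item After at least $C\log(1/s)$ gradient steps of size $1/L$ from $x$, the iterate $x'$ satisfies
\[
\|x'-x^*\|\le\|x-x^*\|,\qquad\|\Pi_2(x'-x^*)\|\le Cs^2,\qquad\|\nabla f(x')\|\le Cs^{p-1}.
\]
\item Given $s$, a point within $s/2$ of $x^*$ is found by $C\log(1/s)$ scaled gradient steps.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $e$ and $g$ be the current error and gradient, and let $e^+$ and $g^+$ be the next ones. The first bound is Fact~\ref{fac:GD}. The second follows from $\Pi_2e^+=(I-A/L)\Pi_2e+O(s^2)$.

For the third, $g^+=(I-\bar A/L)g$ with an averaged Hessian $\bar A=A+O(s)$ satisfying $0\preceq\bar A\preceq LI$. Hence $\|g^+\|^2\le\|g\|^2-\ip{\bar Ag}{g}/L$. The gradient norm thus never increases, and it contracts by a constant factor whenever $\|\Pi_2g\|\ge\|\Pi g\|$. If this happens at every step, we are done.

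Otherwise, consider a step with $\|\Pi_2g\|<\|\Pi g\|$, and put $v:=\Pi g/\|\Pi g\|$. By (A2) and convexity,
\[
L(2s)^p\ge f(x^*+2sv)-f(x^*+e)\ge\ip{g}{2sv-e}\ge(\sqrt2-1)\,s\|g\| .
\]
So $\|g\|\le Cs^{p-1}$ from this step on.

(b) Apply (a), and then take one step of size $\beta s^{2-p}$, where $\beta$ is a small constant. Let $e$ be the error before this long step. If $\|e\|\ge s/4$, then \eqref{eq:growth} gives
\[
\|e^+\|^2\le\|e\|^2-2\beta c_04^{-p}s^2+C\beta^2s^2\le\|e\|^2-cs^2 .
\]
If $\|e\|<s/4$, then $\|e^+\|\le s/4+C\beta s\le s/2$. Boundedly many repetitions therefore suffice.
\end{proof}

We call the procedure in (a) \emph{relaxation}. Repeating (b) reaches accuracy $\varepsilon$ in $C\log^2(1/\varepsilon)$ scaled gradient steps.

\subsection{Adaptive deflation}

\begin{lem}[\textbf{Deflated correction}]\label{lem:corr}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold. Let $u_1,\dots,u_k$ be given unit vectors, where $0\le k\le N_0$, and put $J:=\E\,\nabla^2Q_p(\sum_i\sigma_i\Pi u_i)$. Suppose that $e:=x-x^*$ satisfies $\|e\|\le t$ and $\|\Pi_2e\|\le Ct^2$, where $t$ is known and is below a sufficiently small constant.

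Then $C\log(1/t)$ gradients suffice to compute a point $x'$ whose error $e':=x'-x^*$ satisfies $\|e'\|\le Ct$ and at least one of
\begin{equation}\label{eq:alt}
\|e'\|\le t^{3/2},\qquad\qquad\|\Pi_2e'\|+\|J\Pi e'\|\le\tfrac14\|e'\| .
\end{equation}
\end{lem}
\begin{proof}
Here $\tilde O$ hides a fixed power of $\log(1/t)$. Each product of a higher derivative with vectors is evaluated by Fact~\ref{fac:FD} to accuracy $t^4$. The iterations below are nonexpansive and have $O(\log(1/t))$ steps, so these errors contribute $\tilde O(t^4)$. We omit them.

\emph{The projector.} Put $\hat A:=\nabla^2f(x)$ and $A':=A+D^3f(x^*)[\Pi e]$, so that $\hat A=A'+O(t^2)$. By \eqref{eq:third}, $A'\Pi=0$. For small $t$ we also have $A'\succeq\mu\Pi_2$. Hence, with $N=\lceil C\log(1/t)\rceil$,
\[
\hat\Pi:=\big(I-\hat A/(2L)\big)^N=\big(I-A'/(2L)\big)^N+\tilde O(t^2)=\Pi+\tilde O(t^2).
\]

\emph{The right-hand side.} Compute $\hat\Pi u_1,\dots,\hat\Pi u_k$, and define
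\[
\psi(\cdot):=\frac1{(p-2)!}\,\E\,D^{p-2}f(\cdot)\Big[\Big(\sum_i\sigma_i\hat\Pi u_i\Big)^{p-2}\Big].
\]
The expectation is a finite average. Define $\psi_0$ in the same way with $\Pi$ in place of $\hat\Pi$, and let $B:=\nabla^2\psi_0(x^*)$. Then $\Pi\nabla\psi_0(x^*)=0$ and $\Pi B\Pi=J\Pi$. Therefore
\[
b:=\hat\Pi\nabla\psi(x)=\Pi\big(\nabla\psi_0(x^*)+Be\big)+\tilde O(t^2)=J\Pi e+\tilde O(t^2).
\]

\emph{The linear system.} Applying $\hat\Pi$ at every inner iteration would cost a second logarithm, so we use a multiplier. The self-adjoint operator $\KK(d,w):=(Bd+Aw,\,Ad)$ on $\Hs\times\Hs$ leaves $\Hs\times E_2$ invariant. Replacing $B$ and $A$ by $\nabla^2\psi(x)$ and $\hat A$ gives a computable operator $\hat\KK=\KK+O(t)$.

Let $\bar w\in E_2$ solve $A\bar w=-\Pi_2B\Pi e$, and put $\bar y:=(\Pi e,\bar w)$. Then $\|\bar y\|\le Ct$ and $\KK\bar y=(J\Pi e,0)$. Hence $\hat\KK\bar y=(b,0)+\tilde O(t^2)$. With a small constant $\beta>0$, iterate
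\[
y^0=0,\qquad y^{j+1}=y^j-\beta\hat\KK\big(\hat\KK y^j-(b,0)\big).
\]
After $N'=O(\log(1/t))$ steps,
\[
\bar y-y^{N'}=(I-\beta\hat\KK^2)^{N'}\bar y+\tilde O(t^2)=(I-\beta\KK^2)^{N'}\bar y+\tilde O(t^2).
\]

Fix a small constant $\kappa\le\mu$, and take $N':=\lceil\log(1/t)/(\beta\kappa^2)\rceil$. The part of $(I-\beta\KK^2)^{N'}\bar y$ belonging to the spectrum of $\KK$ outside $[-\kappa,\kappa]$ is then $O(t^2)$. The remaining part $(d,w)\in\Hs\times E_2$ has norm at most $Ct$ and satisfies $\|\KK(d,w)\|\le\kappa\|(d,w)\|$.

The first component of $\KK(d,w)$ gives $\|w\|\le C\|d\|$. The second then gives $\|\Pi_2d\|\le C\kappa\|d\|$. Projecting the first onto $E_p$ gives $\|J\Pi d\|\le C\kappa\|d\|$. These three constants do not depend on $\kappa$.

Let $x'$ be $x$ minus the first component of $y^{N'}$. Then $e'=d+\tilde O(t^2)$, and \eqref{eq:alt} follows by taking first $\kappa$ and then $t$ small.
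\end{proof}

Now relax $x'$ for $C\log(1/t)$ steps, obtaining $x''$, and put $s:=(\|\nabla f(x'')\|/c_0)^{1/(p-1)}$. By \eqref{eq:growth} and Lemma~\ref{lem:relax}(a), there is a constant $C_1$ such that
\begin{equation}\label{eq:s}
\|x''-x^*\|\le s\le C_1\max\{\|e'\|,t^{3/2}\}.
\end{equation}
This provides a computable test for success.

\begin{alg}[\textbf{AdaDGA: Adaptive Deflated Gradient Algorithm}]\label{alg:two}
Input: $x^0$, $\varepsilon$, and constants $t_0,N_2$. Use gradient descent to find $x$ within $t:=t_0$ of $x^*$, and start with an empty list of directions. While $t>\varepsilon$, perform the following round.
\begin{enumerate}[label=\arabic*.]
\item Relax $x$. Compute $x'$ by Lemma~\ref{lem:corr} with the current list, and then $x''$ and $s$.
\item If $s\le C_1t^{3/2}$, replace $(x,t)$ by $(x'',t^{4/3})$.
\item Otherwise, apply Lemma~\ref{lem:relax}(b) $N_2$ times, starting from $x''$ with the bound $s$, to obtain $\hat x$. Append $(x'-\hat x)/\|x'-\hat x\|$ to the list.
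\end{enumerate}
\end{alg}

\begin{thm}[\textbf{Complexity of AdaDGA}]\label{thm:two}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold. For suitable constants $t_0$ and $N_2$, Algorithm~\ref{alg:two} returns $x$ with $\|x-x^*\|\le\varepsilon$ after at most $C\log(1/\varepsilon)$ gradient evaluations, storing at most $C$ vectors. All constants depend only on $p,\mu,L$.
\end{thm}
\begin{proof}
For small $t_0$ we have $C_1t^{3/2}\le t^{4/3}$, so \eqref{eq:s} preserves the invariant $\|x-x^*\|\le t$.

Consider a round that reaches Step 3 with a list of length $k\le N_0$. By \eqref{eq:s}, $\|e'\|>t^{3/2}$ and $s\le C_1\|e'\|$. Thus the second alternative in \eqref{eq:alt} holds, and $\|\hat x-x^*\|\le2^{-N_2}C_1\|e'\|$. The new direction $u_{k+1}$ is therefore within $2^{1-N_2}C_1$ of $e'/\|e'\|$. Since $J$ is bounded, a large constant $N_2$ ensures
\[
\tfrac12\le\|\Pi u_{k+1}\|\le1,\qquad\ip{J\Pi u_{k+1}}{\Pi u_{k+1}}\le1 .
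\]
Hence the vectors $\Pi u_i$ satisfy the hypothesis of Lemma~\ref{lem:greedy}. By induction the list never has more than $N_0$ elements, so Step 3 is executed at most $N_0$ times.

Every round costs $C\log(1/t)\le C\log(1/\varepsilon)$ gradients; in Step 3 this uses $s>C_1t^{3/2}$. Each round that ends in Step 2 multiplies $\log(1/t)$ by $4/3$. The costs of those rounds thus form a geometric sum, which is at most $C\log(1/\varepsilon)$.
\end{proof}

The order $\log(1/\varepsilon)$ is optimal for this class when $L/\mu$ is large enough, because the class then contains the strongly convex quadratics of the classical lower bound \cite[Theorem~2.1.13]{Nes}.

\subsection{A lower bound for all scaled gradient methods}
Let $\Hs:=L^2[1,2]\times L^2[1,2]$, and let $S$ be multiplication by the variable $s\in[1,2]$. The convex polynomial
\begin{equation}\label{eq:hard}
f(u,v):=\tfrac12\ip{Su}{u}+\tfrac1p\ip{Sv}{v}^{p/2},
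\end{equation}
with the pair of constant functions $x^0=(\frac14,\frac14)$, satisfies Assumptions~\ref{ass:1} and~\ref{ass:2}. Here $x^*=0$, and $\mu,L$ depend only on $p$.

\begin{thm}[\textbf{No scalar scaling gives a dimension-free linear rate}]\label{thm:lower}
There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $p\ge4$ be even, let $f$ be given by \eqref{eq:hard}, and let $x^{k+1}=x^k-\alpha_k\nabla f(x^k)$ with arbitrary $\alpha_k\in\R$. If $\|x^N\|\le\varepsilon\le\varepsilon_0$, then
\[
N\ge c\,\frac{\log^2(1/\varepsilon)}{\log\log(1/\varepsilon)} .
\]
In particular, no such sequence converges R-linearly to $x^*$.
\end{thm}
\begin{proof}
We may assume $N\le\log^2(1/\varepsilon)$. Writing $x^k=(u^k,v^k)$, we have
\[
u^{k+1}=(1-\alpha_ks)u^k,\qquad v^{k+1}=(1-\alpha_k\gamma_ks)v^k,\qquad\gamma_k:=\ip{Sv^k}{v^k}^{p/2-1}.
\]
Call step $k$ \emph{long} if $|\alpha_k|>\varepsilon^{-1/2}$, and let $j$ be the number of long steps. We show that $v$ needs many long steps, and that $u$ pays for each of them.

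For $k<N$, the function $v^k$ is a polynomial of degree less than $N$. Its Legendre expansion gives $\|v^k\|_\infty\le N\|v^k\|$. Let $\beta\in\R$. If the set $\{s\in[1,2]:|1-\beta s|\le1/(16N^2)\}$ is nonempty, then $|\beta|\ge1/4$. Its measure is therefore at most $1/(2N^2)$, and it carries at most half of $\|v^k\|^2$. Hence every step satisfies
\begin{equation}\label{eq:onestep}
\|v^{k+1}\|\ge\|v^k\|/(23N^2).
\end{equation}
Let $k_0<N$ be the last index up to $N$ with $\|v^{k_0}\|>\sqrt\varepsilon$. For $k_0<k<N$ we have $\gamma_k\le2\varepsilon$, so a step that is not long multiplies $\|v^k\|$ by at least $1-4\sqrt\varepsilon$. For small $\varepsilon_0$, the product of these factors is at least $1/2$. Applying \eqref{eq:onestep} to step $k_0$ and to the long steps gives
\[
\varepsilon\ge\|v^N\|\ge\tfrac12\sqrt\varepsilon\,(23N^2)^{-(j+1)} .
\]
Thus $j\ge c\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

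Next, $\int_1^2\log|1-\alpha s|\,ds\ge\log\max\{1,|\alpha|\}-4$ for all $\alpha\in\R$. This is clear for $|\alpha|\le1/4$. Otherwise it follows from $\int_1^2\log|s-r|\,ds\ge-1-\log2$, valid for every $r\in\R$. By Jensen's inequality,
\[
0\ge\log\|u^N\|\ge\int_1^2\log|u^N(s)|\,ds\ge\tfrac j2\log(1/\varepsilon)-4N-\log4 .
\]
Combining this with the bound on $j$ proves the theorem.
\end{proof}

\begin{rem}
Gauss--Legendre quadrature with $r$ nodes reproduces $\|u^k\|$, $\|v^k\|$ and $\gamma_k$ for all $k<r$. For a given $\varepsilon$, the same lower bound therefore holds in $\R^n$ as soon as $n\ge2\log^2(1/\varepsilon)+4$, with $\mu,L$ independent of $n$.
\end{rem}

\section{Conclusion}\label{sec:con}
For sufficiently smooth convex functions with graded growth, gradients alone give a dimension-free linear rate for every KL exponent. The proof combines a bound on the number of directions needed to detect all degenerate curvature with a lift to KL exponent $1/2$. With two growth orders, the dimension-free worst-case complexity is of order $\log(1/\varepsilon)$ for general gradient methods. For scaled gradient methods it is of order $\log^2(1/\varepsilon)$, up to a factor $\log\log(1/\varepsilon)$.

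With three or more growth orders and no frame supplied, we have proved a uniform rate but not a uniform bound on the initial phase. Whether such a bound exists remains open. The constants and the smoothness order $4\ell+2$ have not been optimized. The methods also rely on high-order finite differences, so the results concern oracle complexity rather than numerical practice.

\end{document}
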